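# Using MDL for context-free grammar induction: the threshold is two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well an efficient algorithm can minimize the code length of a string over probabilistic context-free grammars. For finite automata, substring counts come within $\varepsilon$ bits per letter of the optimum, provided the model may be polynomially larger than the best one. We determine what remains of this for context-free grammars. We show that:

- Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm can tell $N$-bit strings that a grammar of size $(\log N)^{O(1)}$ compresses to $(1/2+\varepsilon)N$ bits from strings that no grammar of size $2^{(\log N)^{1/50}}$ compresses below $(1-\varepsilon)N$ bits.
- This factor two is exact. It is attained by a finite automaton.
- If the grammar size is limited only by the two-part code, the same gap holds unconditionally against polynomial tests of low degree.

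Thus in the worst case an efficient search for a small context-free grammar guarantees no more than a search for a regular one. This is so even when the data is exponentially longer than the grammar that explains it.

## 1 Introduction: MDL beyond finite automata

Adriaans and Jacobs [2006] found that the Minimum Description Length principle judges automata well but guides the search for them badly (see also Adriaans and Vitányi [2009]). They proposed to continue with richer language classes, which are the target of compression-based learners such as SP, EMILE, ABL and ADIOS. The underlying question is whether any efficient procedure, incremental or not, can find a small grammar with nearly optimal code length.

Several hardness results are known. Pitt and Warmuth [1993] treat the smallest consistent DFA, and Bordais and Neider [2025] the DFA that overgeneralizes least. Abe and Warmuth [1992] and Cohen and Smith [2012] treat maximum likelihood within a prescribed automaton or grammar. Charikar et al. [2005] treat the smallest grammar that generates exactly one string. These results do not exclude what MDL would be content with: a somewhat larger model that loses only $\varepsilon$ bits per letter.

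For finite-state models this weaker goal can be reached. Ziv and Lempel [1978] compete with every finite-state compressor. Sharan et al. [2018] show that a Markov model of order $(\log g)/\varepsilon$ is within $\varepsilon$ bits per letter of any source with $g$ hidden states. Their lower bounds, and those of Han et al. [2024], concern the amount of data that this takes. Context-free models can do better, since palindromes save a factor two (Doty and Nichols [2007]).

In this paper we prove that, in the worst case, no constant part of that saving can be obtained efficiently (Theorem 3.1). The new ingredient is a reduction that hides a witness in the *alignment* between two halves of a string. A parse tree holds this witness for free, although it is far too long to fit in a nonterminal.

## 2 MDL for probabilistic grammars

Logarithms have base two.

**Definition 2.1** *A* grammar *$G$ has rules $A\to BC$ and $A\to a$ with $a\in\{0,1\}$. The probabilities of the rules for each $A$ sum to one. The* size *of $G$ is its number of nonterminals. $P_G(x)$ is the total probability of the derivation trees of $x$, and*
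$$\ell_G(x)=-\log P_G(x)$$
*is the* data-to-model code length. *We write $\ell^*_g(x)$ for its infimum over grammars of size at most $g$.*

The two-part code adds to $\ell_G(x)$ the length of a self-delimiting list of the rules and their rational probabilities. Our lower bounds on $\ell_G$ also hold for real probabilities, and grammars may be ambiguous. In constructions we use longer rules. Splitting these costs $O(1)$ nonterminals per symbol.

### 2.1 Contexts

**Definition 2.2** *A* context *is a pair $(u,v)$ of possibly empty words. Its length is $|uv|$. An* occurrence *of it in $x$ is an interval, the* span, *that reads $uzv$ with $z$ nonempty. The* letters *of the occurrence are the positions of $u$ and $v$. A family of occurrences is* nested *if no two share a letter, and any two spans are disjoint or one strictly contains the other.*

Let $G$ have size $g$. For nonterminals $A,C$, consider the total probability of the partial derivation trees with root $A$ and frontier $uCv$. Let $\gamma(u,v)$ be its maximum over $A$ and $C$.

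**Lemma 2.3** *We have $\gamma\le1$, and $\sum_{|u|=i,\,|v|=j}\gamma(u,v)\le g^2$ for all $i,j$.*

Proof: Fix $A,C,i,j$ and grow a random, possibly infinite, tree from $A$. It suffices to show that it extends at most one of the partial trees concerned. Suppose it extends two, with unexpanded nodes $\nu$ and $\nu'$. If $\nu$ is a proper ancestor of $\nu'$, the second has more terminals. If $\nu$ lies to the left of $\nu'$, the second has more terminals on its left. By symmetry $\nu=\nu'$, and the partial trees coincide.

End of proof.

The next lemma is a tree separator argument in the tradition of Lewis et al. [1965].

**Lemma 2.4** *Let $|x|=N\ge w\ge2$, $P_G(x)>0$ and $K=2g^2(w+1)^2$. There is a nested family of at most $4N/w$ occurrences, each with at most $w$ letters, that leaves at most $4N/w$ positions uncovered and satisfies*
$$\prod\gamma(u,v)\ \ge\ P_G(x)\,K^{-4N/w}. \tag{1}$$

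Proof: Cut a derivation tree as follows. From a node with yield length $\lambda$, descend as long as some child has yield length at least $\lambda-w$, preferring the left child. The terminals that were passed form a context of length at most $w$. If the last node produces a terminal, stop. Otherwise *branch*: repeat the step from both children, whose yields are shorter than $\lambda-w$.

A step that branches has $\lambda>w$. By induction there are at most $2\lambda/w-1$ branchings at or below it. Indeed, according as zero, one or two of its children branch, the number is at most $1$, $\,2(\lambda-w)/w$ or $2\lambda/w-1$. So there are at most $4N/w$ steps, and each leaves at most one position uncovered.

For each step record $|u|$, $|v|$, the first and last nonterminal, and whether it branches. There are at most $K$ records. The list of records in preorder determines all positions, and no list is a proper prefix of another. Hence there are at most $K^{4N/w}$ lists. The trees of $x$ with a given list have total probability at most $\prod\gamma(u,v)$. Take the list of largest probability.

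End of proof.

### 2.2 What a finite automaton achieves

The upper bound is the easy half of the threshold.

**Proposition 2.5** *Given $x$ and $2\le w\le N$, one can compute in time polynomial in $N$ a right-linear grammar $G'$ of size $O(w2^w)$ such that, for every $g$,*
$$\ell_{G'}(x)\le 2\ell^*_g(x)+O\!\left(N\log(gw)/w\right).$$

Proof: For $1\le|u|\le w$ let $p(u)$ be the number of occurrences of the substring $u$ in $x$, divided by $wN$. Give each of the rules $X\to uX$ and $X\to u$ weight $p(u)/2$. The weights sum to at most one, so normalizing only increases them.

Take any $G$ of size at most $g$ with $P_G(x)>0$. Lemma 2.4 factors $x$ into $j$ nonempty words, namely halves of contexts and single letters, with $N/w\le j\le12N/w$. Put
$$\mu(u)=\sum_{v:\,|uv|\le w}\big(\gamma(u,v)+\gamma(v,u)\big),$$
and add $1$ if $|u|=1$. The total mass of $\mu$ is at most $2K$. The product of $\mu$ over the factors is at least $\prod\gamma(u,v)^2$.

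If $u$ is used $t(u)$ times as a factor, then $p(u)\ge t(u)/(w^2j)$. Gibbs' inequality gives $\prod(t(u)/j)^{t(u)}\ge\prod(\mu(u)/2K)^{t(u)}$. With (1) we get
$$\ell_{G'}(x)\le2\ell_G(x)+(8N/w)\log K+j\log(4w^2K).$$

End of proof.

In particular, size $(g/\varepsilon)^{O(1/\varepsilon)}$ suffices for code length $2\ell^*_g(x)+\varepsilon N$.

### 2.3 Dictionaries

For the lower bound we replace grammars by a combinatorial object.

**Definition 2.6** *Fix $\varepsilon$ and $w$. A* dictionary *is a set of contexts of length at most $w$ that has, for all $i,j$, at most $2^{i+j-\varepsilon w}$ members with $|u|=i$ and $|v|=j$.*

Every member of a dictionary has length at least $\varepsilon w$. For large $w$ there are at most $2^{3^w}$ dictionaries.

**Lemma 2.7** *Let $w$ be large in terms of $\varepsilon$, and $N\ge w$. Suppose a grammar of size $g\le2^{\varepsilon w/20}$ has $\ell_G(x)<(1-6\varepsilon)N$. Then $x$ contains a nested family of more than $\varepsilon N/w$ occurrences of members of one dictionary.*

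Proof: By Lemma 2.3, the contexts of length at most $w$ with $\gamma(u,v)\ge g^22^{\varepsilon w-|uv|}$ form a dictionary. Suppose it accounts for at most $\varepsilon N/w$ occurrences in the family of Lemma 2.4. The other occurrences then have at least $N-4N/w-\varepsilon N$ letters. By (1),
$$\ell_G(x)\ge N-\varepsilon N-\frac{4N}{w}\,(1+\varepsilon w+2\log g+\log K)\ge(1-6\varepsilon)N,$$
a contradiction.

End of proof.

## 3 The factor two cannot be improved

The randomized Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, no bounded-error algorithm decides 3SAT on $n$ variables in time $O(2^{\delta n})$. By Impagliazzo et al. [2001] one may count clauses instead of variables.

**Theorem 3.1** *Assume randomized ETH. For every $\varepsilon>0$ there is a $c$ such that no randomized polynomial-time algorithm distinguishes the following cases for $x\in\{0,1\}^N$:*

- *(Y) some grammar of size at most $(\log N)^c$ has $\ell_G(x)\le(1/2+\varepsilon)N$;*
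- *(N) every grammar of size at most $2^{(\log N)^{1/50}}$ has $\ell_G(x)\ge(1-\varepsilon)N$.*

We reduce from linear equations.

**Theorem 3.2** (Håstad [2001], Moshkovitz and Raz [2010]) *For every $\eta>0$, a 3SAT formula of size $n_0$ can be mapped in polynomial time to a system of $n=n_0^{1+o(1)}$ equations over $\mathbb F_2$, each in three distinct variables, with the following property. If the formula is satisfiable, some assignment satisfies a fraction $1-\eta$ of the equations. Otherwise none satisfies more than a fraction $1/2+\eta$.*

The idea is as follows. The string consists of segments, each belonging to a small part of the system. The two halves of a segment can be aligned in many ways, and an alignment names an assignment to that part. The sum of the aligned letters is a codeword of the assignment plus noise, and the noise is weak only if the assignment is good. A small grammar can exploit only a short list of codewords. If the formula is unsatisfiable, no short list contains good assignments for many parts.

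We prove the theorem with $2\varepsilon$ in (Y) and $6\varepsilon$ in (N), for rational $\varepsilon<1/10$. Choose constants $\theta,r,\eta$, in this order, with $r$ an integer and
$$\theta=\varepsilon^2/60,\qquad(1-\theta^3/4)^r\le\varepsilon/2,\qquad\eta\le\theta^3/12,\qquad20r\eta\log(1/\varepsilon)\le\varepsilon.$$
For a system of $n$ equations put
$$w=\lceil n^{0.02}\rceil,\qquad T=w^4,\qquad k=\lceil n^{0.2}\rceil,\qquad d=\lceil6n/k\rceil.$$
Let $q=2^s$ be the least power of two with $q\ge n^{2/\varepsilon}$. Throughout, $n$ is large and $o(1)$ refers to $n\to\infty$.

### 3.1 Short lists do not satisfy local systems

As in Trevisan [2001], replace each variable by as many copies as it has occurrences. A *random equation* is a uniform equation of the system, with a uniform copy substituted for each variable. There are $3n$ copies, and each occurs with probability $1/n$.

Distribute the copies independently and uniformly over $k$ *blocks*. The *cell* of an equation is the ordered triple of the blocks of its variables. Two independent random equations share a copy with probability at most $3/n$, so they have the same cell with probability at most $k^{-3}+3/n$. The expected $\chi^2$-distance of the cell distribution from uniform is therefore at most $3k^3/n=o(1)$. With probability $1-o(1)$, the cell distribution is $o(1)$-close to uniform in total variation and every block has at most $d$ elements. Fix such a partition. An assignment to a block is a vector in $\{0,1\}^d$.

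**Definition 3.3** *A* bundle *is a tuple $(a_1,\dots,a_T)\in[k]^T$. A* labelling *is a tuple $y=(y_1,\dots,y_T)$, where $y_i\in\{0,1\}^d$ is read as an assignment to block $a_i$.*

*A* test *picks distinct $i,j,l$ uniformly, and a random equation conditioned on having cell $(a_i,a_j,a_l)$. It reads the three variables from $y_i,y_j,y_l$ and returns $0$ if the equation holds and $1$ otherwise. If the cell is empty it returns a fair coin. We write $\beta(y)=\mathbb E\,(-1)^{\mathrm{test}(y)}$.*

Once its random choices are fixed, a test is an affine function of $y$ over $\mathbb F_2$.

The next lemma is a subsampling statement for dense constraint systems, as in Alon et al. [2003]. Grouping variables to make a system dense follows Aaronson et al. [2014]. The proof uses the conditioning argument of Brandão and Harrow [2013].

**Lemma 3.4** *Suppose the formula is unsatisfiable, and let $\mathcal L\subseteq\{0,1\}^d$ with $|\mathcal L|\le2^w$. All but a fraction $2/n$ of the bundles are* sound *for $\mathcal L$: every labelling with at least $\theta T$ entries in $\mathcal L$ has $|\beta(y)|^r\le\varepsilon/2$.*

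Proof: For $\xi,\xi',\xi''\in[-1,1]^d$, take a random equation conditioned on cell $(a,b,c)$. Multiply $(-1)^{\text{right-hand side}}$ by the coordinates of $\xi,\xi',\xi''$ that belong to its three variables. Let $\beta_{abc}(\xi,\xi',\xi'')$ be the expectation, or $0$ for an empty cell. This function is trilinear and bounded by one.

In the original system, the fraction of satisfied minus the fraction of violated equations is an odd multilinear polynomial in the signs of the variables. Its absolute value on the solid cube is therefore at most $2\eta$. Averaging over copies, and using that cells are nearly uniform, we get for all $X_1,\dots,X_k\in[-1,1]^d$
$$\big|\mathbb E_{a,b,c\in[k]}\ \beta_{abc}(X_a,X_b,X_c)\big|\le2\eta+o(1). \tag{2}$$

Let $\mathcal L'$ consist of the sign vectors of the members of $\mathcal L$, together with the zero vector. Let $E$ be the set of bundles for which some $\xi_1,\dots,\xi_T\in\mathcal L'$ satisfy
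$$\mathbb E_{i,j,l\text{ distinct}}\ \beta_{a_ia_ja_l}(\xi_i,\xi_j,\xi_l)>3\eta. \tag{3}$$
Suppose $E$ has density at least $1/n$. Draw a uniform bundle from $E$, choose such $\xi_i$, and permute the pairs $Z_i=(a_i,\xi_i)$ at random. The sequence $(Z_i)$ is exchangeable, its bundle is still uniform on $E$, and $H(Z_i)\le2w$.

The entropies $h_j=H(Z_{j+1}\mid Z_1,\dots,Z_j)$ do not increase. So some $j<w^2$ has $h_j-h_{j+2}\le4/w$. Put $W=(Z_1,\dots,Z_j)$. Given $W$, the expected divergence of $(Z_{j+1},Z_{j+2},Z_{j+3})$ from the product of its three equal marginals is
$$3h_j-(h_j+h_{j+1}+h_{j+2})\le8/w.$$
Moreover
$$(T-j)\,H(a_{j+1}\mid W)\ge H(a_{j+1},\dots,a_T\mid W)\ge(T-j)\log k-\log n-2wj,$$
so $H(a_{j+1}\mid W)\ge\log k-o(1)$.

By Pinsker's inequality we may therefore, at an expected cost of $o(1)$, treat the three pairs as independent given $W$ and their blocks as uniform. Put $X_a=\mathbb E[\xi_{j+1}\mid a_{j+1}=a,W]$, or $0$ where this is undefined. By exchangeability and trilinearity, the expectation of the left side of (3) is within $o(1)$ of $\mathbb E_W\mathbb E_{a,b,c}\,\beta_{abc}(X_a,X_b,X_c)$. This contradicts (2).

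The same argument excludes averages below $-3\eta$. So for all but a fraction $2/n$ of the bundles, every average in (3) has absolute value at most $3\eta$.

Take such a bundle and a labelling as in the statement. Let $\xi_i$ be the sign vector of $y_i$ if $y_i\in\mathcal L$, and zero otherwise. At least a fraction $\theta^3/2$ of the triples have all three entries in $\mathcal L$. Their contribution to $\beta(y)$ is the average in (3). Hence $|\beta(y)|\le1-\theta^3/2+3\eta\le1-\theta^3/4$.

End of proof.

### 3.2 A code with short lists

Let $\zeta$ generate $\mathbb F_q^*$. Read a vector in $\{0,1\}^d$ as the coefficients of a polynomial $f$. Its *codeword* $c(f)$ is $f(1),f(\zeta),\dots,f(\zeta^{q-2})$, with each symbol written as $s$ bits in a fixed basis. The map $c$ is linear over $\mathbb F_2$. An *$m$-window* is a run of $m$ consecutive symbols.

The following argument is due to Guruswami and Rudra [2008]; see also Guruswami et al. [2009].

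**Lemma 3.5** *Let $h\le q$ be a positive integer and let $S\subseteq\mathbb F_q^m$ have fewer than $h^m$ elements. At most $q^m$ codewords have an $m$-window in $S$ at $mhd$ or more positions.*

Proof: By counting coefficients, some nonzero polynomial $\Psi$ in $m$ variables, of degree less than $h$ in each, vanishes on $S$. For such a codeword, $\Psi(f(Y),f(\zeta Y),\dots,f(\zeta^{m-1}Y))$ has degree less than $mhd$ and at least $mhd$ roots, so it is zero.

The polynomial $Y^{q-1}-\zeta$ is irreducible, and $f(\zeta Y)=f(Y)^q$ in the field that it defines. Thus $f$ is a root, in that field, of $\Psi(Z,Z^q,\dots,Z^{q^{m-1}})$. This polynomial is nonzero because $h\le q$, and its degree is less than $q^m$.

End of proof.

### 3.3 The string

Put $L=4^wT(q-1)s$, and call $p\in[L]$ a *phase*. For a labelling $y$, let $c_p(y)$ be bit $p$ of the word $c(y_1)\cdots c(y_T)$ repeated $4^w$ times. Put $R=n^{Td}$. For $0\le i<R$, let $\alpha(i)\in\{0,1\}^{Td}$ list the parities of the base-$n$ digits of $i$. We read $\alpha(i)$ as a labelling.

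To generate a *segment*, choose a uniform bundle. For every phase $p$ choose, independently, a uniform bit $z_p$ and $r$ tests. Let $\Phi_p(y)$ be the sum over $\mathbb F_2$ of $c_p(y)$ and these $r$ tests. Define words of length $L$, called *pages*, by
$$U_i(p)=z_p+\Phi_p(\alpha(i))+\Phi_p(0),\qquad V_j(p)=z_p+\Phi_p(\alpha(j)).$$
The segment is
$$U_0\,U_1\cdots U_{R-1}\ \overleftarrow{V_{R-1}}\cdots\overleftarrow{V_1}\,\overleftarrow{V_0},$$
where the arrow denotes reversal. We call the $U_i$ forward pages and the reversed $V_j$ backward pages. Since $\Phi_p$ is affine,
$$U_i(p)+V_j(p)=\Phi_p\big(\alpha(i)+\alpha(j)\big). \tag{4}$$

The string $x$ is the concatenation of $4^w$ independent segments. Its length $N=2\cdot4^wRL$ satisfies $n^{0.88}\le\log N\le n^{0.9}$. It can be generated in time polynomial in $N$.

### 3.4 Satisfiable formulas

**Lemma 3.6** *If the formula is satisfiable, then with probability at least $0.9$ some grammar of size $O(kqs)=(\log N)^{O(1/\varepsilon)}$ has $\ell_G(x)\le(1/2+2\varepsilon)N$.*

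Proof: Take an assignment that satisfies a fraction $1-\eta$ of the equations, and let $f_a$ be its restriction to block $a$. The start symbol $X$ has the rules
$$X\to XX\mid0X\mid1X\mid X0\mid X1\mid0\mid1$$
with probability $1/8$ each, and $X\to Y_{a,1}$ with probability $1/(8k)$ for each block $a$. For $1\le p\le(q-1)s$ and bits $b,b'$ there is a rule
$$Y_{a,p}\to b\,Y_{a,p+1}\,b',$$
where $Y_{a,(q-1)s+1}$ means $X$. Its probability is $(1-\varepsilon)/2$ if $b+b'$ is bit $p$ of $c(f_a)$, and $\varepsilon/2$ otherwise. The unit rules are removed by substitution.

For a segment, let $y=(f_{a_1},\dots,f_{a_T})$, and let $\sigma$ be the integer whose base-$n$ digits are the bits of $y$. If $i$ has no digit $n-1$, then adding $\sigma$ causes no carry. Hence $i+\sigma<R$ and $\alpha(i)+\alpha(i+\sigma)=y$. This covers all but a fraction $Td/n=o(1)$ of the indices $i$.

The resulting pairs of pages $(U_i,V_{i+\sigma})$ are nested. Generate all but the innermost with the $Y$-rules. Generate the other letters singly, and join the segments by $X\to XX$. All uses of $X$-rules together cost $o(N)$ bits.

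A test on $y$ returns $1$ with probability at most $\eta+o(1)\le2\eta$, over the choice of bundle and test. By Markov's inequality, with probability at least $0.9$ we have $\Phi_p(y)\ne c_p(y)$ for at most a fraction $20r\eta$ of the pairs of a segment and a phase. By (4), the $Y$-rules then cost at most
$$\frac N2\Big(1+\log\frac1{1-\varepsilon}+20r\eta\log\frac1\varepsilon\Big)\le\frac N2(1+3\varepsilon).$$

End of proof.

### 3.5 Unsatisfiable formulas

**Lemma 3.7** *If the formula is unsatisfiable, then with probability $1-o(1)$ no dictionary has a nested family of more than $\varepsilon N/w$ occurrences in $x$.*

Proof: We attach a list to each dictionary $\mathcal D$, divide the possible occurrences into two kinds, and count each kind.

*Step 1: the list.* For $t\ge1$, a *shape* consists of lengths $|u|,|v|$ with sum at most $w$, a run of $t$ letters in $u$, a run of $t$ letters in $v$, and a number $0\le e\le t$. The two runs are paired in opposite order. There are at most $(w+1)^5$ shapes for each $t$, and necessarily $t\le w/2$.

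Given a shape and $\delta\in\{0,1\}^t$, choose a uniform noise word of length $t$ and weight $e$. Then choose $(u,v)$ uniformly, subject to the paired letters adding up to $\delta$ plus the noise. Call $\delta$ *suspect* if, for some shape, this context lies in $\mathcal D$ with probability more than $2^{-\varepsilon w/4}$.

For uniform $\delta$ the context is uniform, so it lies in $\mathcal D$ with probability at most $2^{-\varepsilon w}$. By Markov's inequality, the suspects have density at most $(w+1)^52^{-3\varepsilon w/4}$ in $\{0,1\}^t$. In particular every suspect has length at least $\varepsilon w/2$.

For $1\le m\le w/(2s)$, let $S_m\subseteq\mathbb F_q^m$ consist of the words obtained from a suspect by deleting fewer than $s$ bits at each end. Put $h=\lceil q^{1-\varepsilon}\rceil$. Then
$$|S_m|\le s^2q^{m+2}(w+1)^52^{-3\varepsilon w/4}<q^m2^{-\varepsilon w/2}\le h^m.$$
Let $\mathcal L$ contain every $f$ whose codeword has, for some $m$, a window in $S_m$ at $mhd$ or more positions. By Lemma 3.5, $|\mathcal L|\le\sum_mq^m\le2^w$. The list depends only on $\mathcal D$.

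By Lemma 3.4 and Hoeffding's inequality, the probability that more than a fraction $\varepsilon^2/10$ of the segments have bundles unsound for $\mathcal L$ is $\exp(-\Omega(4^w))$. There are at most $2^{3^w}$ dictionaries. So with probability $1-o(1)$ this happens for none of them. Fix such bundles. The bits $z_p$ and the tests remain random.

*Step 2: two kinds of placements.* A *placement* is a span together with lengths $|u|,|v|$ of sum at most $w$. It is *exceptional* for $\mathcal D$ in three cases.

- (a) One of $u,v$ crosses a page boundary.
- (b) They lie in different pages of one segment, of the same direction, and share a phase.
- (c) They lie in a forward page $U_i$ and a backward page $V_j$ of one segment and share phases. Moreover $y=\alpha(i)+\alpha(j)$ has $|\beta(y)|^r>\varepsilon/2$, and the bits $c_p(y)$ at the shared phases form a suspect.

All other placements are *ordinary*. The distinction does not depend on the remaining randomness. We claim that
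$$\Pr[\text{the context at an ordinary placement is in }\mathcal D]\le2^{-\varepsilon w/4}. \tag{5}$$

If no two letters have the same segment and phase, the bits $z_p$ make the context uniform, and (5) follows. Otherwise $u$ lies in a forward page and $v$ in a backward page of one segment. By (4), the paired letters add up to $c_p(y)$ plus independent noise bits, whose signs have mean $\beta(y)^r$. Given these sums the context is uniform.

If $|\beta(y)|^r\le\varepsilon/2$, each context has probability at most $2^{-|uv|}(1+\varepsilon/2)^{w/2}$, which gives (5). If not, the bits $c_p(y)$ do not form a suspect, and (5) follows by conditioning on the weight of the noise.

Now take any nested family of occurrences of members of $\mathcal D$. Divide it into *groups* according to the two pages that contain the ends of the span. These pairs of pages form noncrossing chords on $N/L$ points. So there are at most $3N/L$ groups, including those in which the two pages coincide.

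*Step 3: exceptional occurrences.* At most $N/L$ occurrences have type (a).

In type (b), two letters lie at a distance divisible by $L$, so the length of the span is congruent to one of $1,\dots,w$ modulo $L$. Within a group these spans form a chain, and their distinct lengths lie in an interval of fewer than $2L$ integers. So each group has at most $2w$ of them. Types (a) and (b) together contribute $o(N/w)$.

Each occurrence has at least $\varepsilon w$ letters. Hence the segments with unsound bundles contain at most $\varepsilon N/(10w)$ occurrences of type (c).

Consider a group with occurrences of type (c) in a sound segment. Fewer than $\theta T$ entries of its labelling $y$ lie in $\mathcal L$. The shared phases of its occurrences of type (c) form disjoint intervals, each of length at least $\varepsilon w/2$. We count these intervals as follows.

- At most $2\theta L/(\varepsilon w)$ lie inside codewords of entries in $\mathcal L$.
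- At most one crosses each boundary between codewords.
- At most $w^2hd$ lie inside any one codeword of an entry outside $\mathcal L$, because each supplies its own window in some $S_m$.

A page has $L/((q-1)s)$ codewords, and $w^3hd=o(q)$. So the last two items contribute $o(L/w)$. Summing over the groups gives $(6\theta/\varepsilon+o(1))N/w$. Altogether there are at most $(\varepsilon/5+o(1))N/w$ exceptional occurrences.

*Step 4: ordinary occurrences.* Suppose a group has more than $\varepsilon L/(6w)$ of them. Their letters lie in at most two pages, where each pair of a segment and a phase appears at most twice. So each occurrence shares such a pair with at most $w$ others. We can therefore select
$$\kappa=\left\lceil\frac{\varepsilon L}{6w(w+1)}\right\rceil$$
of them that share none. The contexts at these placements are independent. By (5), they all lie in $\mathcal D$ with probability at most $2^{-\varepsilon w\kappa/4}$.

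By bracket matching, the spans of a nested family are determined by the multisets of their left and right ends. So the number of possible selections, over all pairs of pages, is at most
$$N^2\binom{L+\kappa}{\kappa}^2(w+1)^{2\kappa}=N^2w^{O(\kappa)}.$$
A union bound over selections and dictionaries gives failure probability at most
$$2^{3^w}N^2w^{O(\kappa)}2^{-\varepsilon w\kappa/4}=o(1),$$
since $\kappa\ge4^w$ and $\log N\le n$.

Outside this event, every nested family for every dictionary has at most $\varepsilon N/(2w)$ ordinary occurrences. With Step 3, its total is less than $\varepsilon N/w$.

End of proof.

Proof of Theorem 3.1: Apply Theorem 3.2 and generate $x$. If the formula is satisfiable, Lemma 3.6 gives (Y) with probability at least $0.9-o(1)$. If it is not, Lemmas 2.7 and 3.7 give (N) with probability $1-o(1)$, because
$$(\log N)^{1/50}\le n^{0.018}\le\varepsilon w/20.$$
A polynomial-time distinguisher would thus decide 3SAT with bounded error in time $2^{O(n^{0.9})}=2^{o(n_0)}$.

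End of proof.

**Corollary 3.8** *Assume randomized ETH and let $0<\varepsilon<1$. Consider polynomial-time algorithms that, given $x$ and $g$, return a grammar.*

1. *Code length $2\ell^*_g(x)+\varepsilon N$ can be guaranteed with a regular grammar of size polynomial in $g$.*
2. *For some $\delta>0$, code length $(2-\varepsilon)\ell^*_g(x)+\varepsilon N/4$ cannot be guaranteed, even with a context-free grammar of size $2^{g^\delta}$.*

Proof: Part 1 is Proposition 2.5. For part 2, apply Theorem 3.1 with $\varepsilon/16$, and take $g=\lfloor(\log N)^c\rfloor$ and $\delta=1/(50c)$. The returned grammar would have code length at most $(1-\varepsilon/8)N$ in case (Y), and at least $(1-\varepsilon/16)N$ in case (N). The inside algorithm computes its probability of $x$ in polynomial time and would separate the cases.

End of proof.

### 3.6 Discussion

The corollary applies to every polynomial-time search, whether it merges, splits or re-estimates, and whatever score guides it.

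It also limits goodness of fit. The randomness deficiency of $x$ in $G$ is $\ell_G(x)$ minus the Kolmogorov complexity of $x$ given $G$. For grammars with descriptions of $o(N)$ bits, the second term varies by only $o(N)$. So, within the size bound of Theorem 3.1, an efficient algorithm must sometimes exceed the deficiency of the best small grammar by nearly $N/2$ bits.

The theorem has two limits. It concerns algorithms that return a grammar; the hard strings contain repetitions that other compressors could use. It also bounds the size of that grammar, as the structure functions of MDL theory do. It does not prove hardness of the two-part code over grammars of all sizes. For that problem we have the following result, against a restricted class of algorithms.

## 4 Two-part codes without a size bound

Most strings have no two-part code shorter than $N-\log N$. We construct strings with a code of about half this length that look uniform to all polynomials of low degree, in the sense of Hopkins and Steurer [2017]. The notation of this section is independent of Section 3.

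**Theorem 4.1** *For every $0<\varepsilon<1$ there are $\delta>0$ and, for infinitely many $N$, an efficiently samplable distribution $\mu$ on $\{0,1\}^N$ with these properties.*

1. *Every string in its support has a two-part code of at most $(1/2+\varepsilon)N$ bits, whose model part has at most $N^\varepsilon$ bits.*
2. *Every real polynomial $\varphi$ of degree at most $N^\delta$, with mean $0$ and variance $1$ on uniform strings, has $|\mathbb E_\mu\varphi|=o(1)$.*

Proof: A symbol is a word of $m$ bits, where $m\to\infty$. Put
$$Q=2^m,\quad D=2^{\lfloor\varepsilon m\rfloor},\quad B=\lfloor D^{1/8}\rfloor,\quad J=\lceil24/\varepsilon^2\rceil,\quad R=\lfloor\varepsilon B/(4J)\rfloor.$$
Positions are sequences in $[B]^J$, in lexicographic order. Give every proper prefix of a position an independent uniform offset in $\{0,\dots,R-1\}$. Match each $i\in[B-R]^J$ with the position $j$ obtained by adding to each digit of $i$ the offset of the prefix of $i$ before it. This matching $A$ preserves order and omits at most a fraction $\varepsilon/4$ of the positions.

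Choose independent uniform permutations $\pi_1,\dots,\pi_D$ of the symbols, and uniform symbols $u_i$. For each $(i,j)\in A$ put $v_j=\pi_e(u_i)$ with a fresh uniform $e$. The other $v_j$ are uniform. The string is $u\overleftarrow v$, of length $N=2mB^J$.

For part 1, use the rules $X\to aX\overleftarrow{\pi_e(a)}$ with probability $1/(4QD)$, and $X\to aX\mid Xa\mid a$ with probability $1/(4Q)$. They take $QD\,m^{O(1)}\le N^\varepsilon$ bits. A matched pair costs at most $(1+\varepsilon)m+2$ bits, and any other symbol $m+2$ bits. The total is at most $(1/2+3\varepsilon/4+o(1))N$.

For part 2, put
$$\psi(a,b)=\frac QD\,\#\{e:\pi_e(a)=b\}-1.$$
Its row and column means vanish. Given $A$ and the permutations, the density relative to the uniform distribution is
$$\sum_{S\subseteq A}\psi_S,\qquad\psi_S=\prod_{(i,j)\in S}\psi(u_i,v_j).$$
Each $\psi_S$ is orthogonal to every function that ignores one of its symbols. So if $\varphi$ has degree at most $B$, then $|\mathbb E_\mu\varphi|$ is at most the $L^2$ norm of $F=\mathbb E_{A,\pi}\sum_{1\le|S|\le B}\psi_S$. An order-preserving matching is determined by the positions that it uses. With primes for independent copies, it follows that
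$$\|F\|^2=\sum_{t=1}^B\mathbb E\binom{|A\cap A'|}{t}\cdot\mathbb E\,\langle\psi,\psi'\rangle^t. \tag{6}$$

A set of positions is matched alike by $A$ and $A'$ with probability $R^{-p}$, where $p$ counts its distinct proper prefixes. Sum this weight by adding $t$ positions one at a time. The first contributes at most $(B/R)^J$. A later one has at most $tJ$ choices for its longest proper prefix already seen, and $B$ choices for the next digit. Every further digit brings a new prefix and a factor at most $B/R$. As $(B/R)^J=O(1)$, the first expectation in (6) is at most $(O(tB))^t$.

Next, $\langle\psi,\psi'\rangle=D^{-2}\sum_{e,e'}(C_{ee'}-1)$, where $C_{ee'}$ counts the fixed points of $\pi_e^{-1}\pi'_{e'}$. For fixed $e$ these counts are independent, with mean $1$ and $t$-th moment at most $t^t$. Symmetrization and the inequalities of Khintchine and Minkowski give $\mathbb E|\langle\psi,\psi'\rangle|^t\le(O(t^{3/2}/\sqrt D))^t$.

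Thus term $t$ of (6) is at most $(O(B^{7/2}/\sqrt D))^t=(O(D^{-1/16}))^t$, and the sum is $o(1)$. Finally $B\ge N^{1/(2J)}$.

End of proof.

Low-degree polynomials do not capture all efficient algorithms, so this theorem is evidence of general hardness and no proof of it.

## 5 Conclusions and further work

We have determined the approximation threshold for the code length of small context-free grammars. We showed that 1) under randomized ETH no factor below two can be guaranteed, even with an exponentially larger grammar, 2) a finite automaton attains the factor two, and 3) for the unrestricted two-part code the same gap is invisible to low-degree tests.

Three questions remain. Can the size bound in case (N) be raised to $N^{\Omega(1)}$, or removed, under a worst-case assumption? Does the threshold persist for data actually sampled from a small grammar? What is the threshold for multiple context-free grammars, whose contexts have more than two parts?
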